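# Exact topology in finite time for the topological gradient flow: smooth planar sources and constant initialization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The level set flow driven by the topological gradient is studied for the identification of a smoothly bounded planar source by $H^1$-tracking, with exact data and no volume penalty. The flow starts from a positive constant, that is, from the empty shape. It is shown that after a finite time the evolving shape has the topology of the source and keeps it. Its boundary becomes a normal graph over the true boundary, with height $o(1/t)$ and slope $o(1)$, and the cost is $O(t^{-4})$. No regularity or nondegeneracy of the evolving shapes is assumed. On bounded time intervals the topological conclusion persists for sufficiently small explicit steps, lower-order terms and noise. An example shows that it can fail when the flow starts from a signed distance function.

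**Keywords:** free boundary regularity, image segmentation, level set method, topological gradient, topology optimization.

## 1. Introduction

This paper is concerned with the long-time behavior of the *topological gradient flow*

$$\partial_t\phi=u(\Omega(t))-u_d,\qquad \Omega(t)=\{x\in D:\phi(x,t)<0\},\qquad \phi(\cdot,0)=1. \tag{1}$$

Here $D\subset\mathbf R^2$ is a bounded Lipschitz domain, $G$ is the inverse of $-\Delta$ with zero Dirichlet data, and $u(\Omega)=G\chi_\Omega$. The data are $u_d=u(\Omega_*)$, where $\Omega_*$ is a nonempty open set of class $C^\infty$ with $\overline{\Omega_*}\subset D$. It may have any finite number of components and holes. The right hand side in (1) is the topological derivative, with its sign reversed inside $\Omega$, of

$$J(\Omega)=\frac12\int_D|\nabla(u(\Omega)-u_d)|^2dx .$$

Problem (1) is equation (30) of Hintermüller (2005) for the segmentation functional in Section 6 of that paper, reduced to its dominant gradient term. There the flow supplies the initial contour for a shape Newton method. Since the Newton phase cannot nucleate components or holes, and needs a regular contour, one is led to ask: *does the topological phase find the right topology?*

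Convergence of the cost does not answer this question, and neither does convergence in measure or in the Hausdorff distance. All of these allow small spurious components at arbitrarily late times. Moreover, the topological gradient vanishes identically at $\Omega_*$, so it provides no nondegenerate level set function around which to linearize.

Topological derivatives entered level set methods through Burger, Hackl and Ring (2004), Hintermüller (2005), and Amstutz and Andrä (2006). Amstutz (2011) analyzes the last of these methods for a source problem, and Schulz (2026) identifies it as a sharp interface limit of mirror descent. For methods which update sets directly, Wachsmuth (2022) and Manns et al. (2023) prove convergence in terms of cost or stationarity measures. Deckelnick, Herbert and Hinze (2026) prove global convergence of a descent method based on deformations, which preserve the topology. We know of no earlier result showing that such a level set flow, started far from the solution, eventually has a regular interface of the correct topological type.

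We prove this for (1). For all large $t$, the set $\Omega(t)$ is the image of $\Omega_*$ under a diffeomorphism of $D$, and these diffeomorphisms tend to the identity in $C^1$ (Theorem 4.1).

The difficulty is one of scaling. The equation for $\Delta\partial_t\phi$ is invariant under $\phi\mapsto r^{-1}\phi(rx,t/r)$, and the natural $H^1$-bound gives no control of slopes as $r\to0$. We find a second bound, on the $H^1$-norm of the *tangential derivative* of $\phi$, which is scale invariant in dimension two. The main step passes from this critical bound to a bound on the normal derivative, by a variant in time of the hole-filling device of Widman (1971). Along the way we use an argument of the type of Kato's inequality (Kato, 1972), and the familiar interplay of distance, energy and dissipation for gradient flows; see, e.g., Otto, Schubert and Westdickenberg (2023).

Section 2 contains the basic estimates. The normal derivative is bounded in Section 3, and the main theorem is proved in Section 4. Section 5 treats explicit steps and noisy data, and gives the counterexample for another initialization.

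## 2. Basic estimates for the flow

We write $\|\cdot\|$ for the norm of $L^2(D)$, $\chi_*=\chi_{\Omega_*}$ and $\Gamma=\partial\Omega_*$. Positive constants $c,C$ depend only on $D$ and $\Omega_*$. Relations involving time derivatives are understood for almost every $t$.

Let $y$ be the signed distance to $\Gamma$, negative in $\Omega_*$, and let $U_r=\{|y|<r\}$. Near $\Gamma$ we use normal coordinates $(s,y)$, where $s$ is arc length on the components of $\Gamma$. Fix $\rho>0$ such that these coordinates are smooth on $\overline{U_{4\rho}}\subset D$, with Jacobian $1+\kappa y\in[\frac12,2]$.

Let $\vartheta\in C_c^\infty(-4\rho,4\rho)$ equal one on $[-3\rho,3\rho]$, and put

$$X=\vartheta(y)(\nabla y)^\perp,\qquad w=X\cdot\nabla\phi .$$

The field $X$ is divergence free and tangent to $\Gamma$. We orient $\Gamma$ so that $w=\phi_s/(1+\kappa y)$ in $U_{3\rho}$.

### 2.1. Gradient flow structure

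On $1+H_0^1(D)$, with the Dirichlet inner product, consider the convex continuous functional

$$E(\phi)=\int_{\Omega_*}\phi^+dx+\int_{D\setminus\Omega_*}\phi^-dx .$$

It is known in classification as the perceptron criterion. The inclusion $\partial_t\phi\in-\partial E(\phi)$ reads

$$\partial_t\phi=G(\chi-\chi_*),\qquad \chi_{\{\phi<0\}}\le\chi\le\chi_{\{\phi\le0\}} . \tag{2}$$

By Theorems 3.1 and 3.2 in Brezis (1973), it has a unique Lipschitz solution for each initial value. Along this solution, $E(t):=E(\phi(t))$ and the distance to any minimizer $v$ of $E$ are nonincreasing, and

$$\|\nabla\partial_t\phi(t+\tau)\|\le\tau^{-1}\|\nabla(\phi(t)-v)\|. \tag{3}$$

Take $\phi(0)=1$ and set

$$e=\chi-\chi_*,\qquad p=Ge=\partial_t\phi,\qquad m(t)=\int_0^te\,d\tau=-\Delta\phi(t).$$

Both $e$ and $m$ are nonpositive in $\Omega_*$ and nonnegative outside. Hence $|m|$ is nondecreasing in time, and $|m|\le t$. By elliptic regularity, $\phi$ is Lipschitz in time with values in $C(\overline D)\cap W^{2,4}_{\rm loc}(D)$. In particular, $\phi(t)\in C^1(D)$ and $|\nabla\phi|\le Ct$ in $U_{4\rho}$.

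**Lemma 2.1** *The function $\phi$ is the unique Lipschitz solution of (1) with values in $1+H_0^1(D)$.*

*Proof.* Every solution of (1) solves (2), so it suffices to show that $\chi=0$ almost everywhere on $\{\phi=0\}$. At almost every point $(x,t)$ of this set we have $m=-\Delta\phi=0$, and therefore also $e=\partial_tm=0$. Since $\phi>0$ for small times, $m<0$ in $\Omega_*$ for all $t>0$. Thus $x\notin\Omega_*$ and $\chi=e=0$. ■

Let $b=\phi|_\Gamma$. Let $H\in H_0^1(D)$ be harmonic in $D\setminus\Gamma$ with trace $b$, and define

$$\psi=\phi-H,\qquad a=\|\nabla H\|\simeq\|b\|_{H^{1/2}(\Gamma)},\qquad \beta=\max_\Gamma|b|=\max_{\overline D}|H| .$$

We have $\psi=0$ on $\Gamma$, $\psi=1$ on $\partial D$, and $-\Delta\psi=m$ off $\Gamma$. By the maximum principle, $\psi\le0$ in $\Omega_*$ and $\psi\ge0$ outside. Further, $|\psi|$ is superharmonic off $\Gamma$ and nondecreasing in time. Each $\psi(t)$ minimizes $E$, so $\|\nabla\phi(t)\|\le C$.

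Since $\partial_tH$ is the orthogonal projection of $p$ onto the functions harmonic off $\Gamma$,

$$\tfrac12(a^2)'=\int_DeH=\int_De\phi-\int_De\psi\le-E. \tag{4}$$

From (3), (4) and the monotonicity of $E$ we obtain

$$\|\nabla p(t)\|\le\frac{2a(t/2)}t,\qquad E(t)\le\frac{a(t/2)^2}t . \tag{5}$$

### 2.2. Tangential derivatives

For a smooth, compactly supported field $Y$ and $v\in H^1_{\rm loc}(D)$,

$$\int\nabla(Y\cdot\nabla p)\cdot\nabla v=-\int e\,Y\cdot\nabla v+\int A_Y\nabla p\cdot\nabla v, \tag{6}$$

where $A_Y=\nabla Y+\nabla Y^\top-(\operatorname{div}Y)\,\mathrm{Id}$. For smooth functions this follows by integrating $\operatorname{div}((\nabla p\cdot\nabla v)Y)$, and in general by approximation. Define the dissipation

$$q(t)=\int_{\{\phi(t)=0,\ \nabla\phi(t)\ne0\}}\frac{w^2}{|\nabla\phi|}\,dS .$$

**Lemma 2.2** *We have $\|\nabla w(t)\|+\|b(t)\|_{H^{3/2}(\Gamma)}\le C$ and $\int_0^\infty q\,dt\le C$. Moreover,*

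$$(a+\beta)^3\le C\|b\|_{L^2(\Gamma)}^2\to0\quad\text{as }t\to\infty. \tag{7}$$

*Proof.* Use (6) with $Y=X$ and $v=w$. We have $\int_{\Omega_*}X\cdot\nabla w=0$, while

$$\int_{\Omega(t)}X\cdot\nabla w=\lim_{\epsilon\downarrow0}\int\min(1,\phi^-/\epsilon)\,X\cdot\nabla w=\lim_{\epsilon\downarrow0}\frac1\epsilon\int_{\{-\epsilon<\phi<0\}}w^2\ge q .$$

For the last inequality, use $\phi$ as a coordinate near each regular zero. Consequently,

$$\tfrac12\tfrac d{dt}\|\nabla w\|^2+q\le C\|\nabla p\|\,\|\nabla w\|,\qquad w(0)=0. \tag{8}$$

By (5) and $|e|\le1$ we have $\|\nabla p\|\le C/(1+t)$. Thus $\|\nabla w\|\le C\log(2+t)$. As $w|_\Gamma=b_s$, the same bound holds for $\|b\|_{H^{3/2}}$.

Apply the trace and Nash inequalities

$$\|v\|_{L^2(\Gamma)}^2\le C\|v\|_{L^2}\|v\|_{H^1},\qquad \|v\|_{L^2}^2\le C\|v\|_{L^1}\|v\|_{H^1}$$

to $\phi^+$ in $\Omega_*$ and to $\phi^-$ outside. They give $\|b\|_{L^2}\le CE^{1/4}$, which tends to zero by (5). Interpolation and Agmon's inequality give

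$$a+\beta\le C\|b\|_{L^2}^{2/3}\|b\|_{H^{3/2}}^{1/3}. \tag{9}$$

Now (4) implies $(a^2)'\le-ca^6/\log^2(2+t)$, whence $a\le Ct^{-1/5}$. By (5), $\|\nabla p\|$ is integrable on $(0,\infty)$. Returning to (8) and (9) proves all assertions. ■

### 2.3. Pointwise estimates

Let $\Gamma(t)=\{\phi(t)=0\}$, $\delta(t)=\max_{\Gamma(t)}|y|$, and $\omega(r)=\sqrt r+r$. Below, $t_0\ge1$ is a fixed time. It is chosen so large that $1/t$, $\beta$ and $\|\nabla p\|$ are small in comparison with $\rho$ for $t\ge t_0$.

**Lemma 2.3** *There exist $c_0>0$ and $t_0$ such that the following hold for $t\ge t_0$.*

*(i) Every normal segment $\{s\}\times(-\rho,\rho)$ meets $\Gamma(t)$, and $\delta\le\beta/c_0$. For $|y|>\delta$ the function $\phi$ has the sign of $y$, and*

$$|\phi|\ge c_0(|y|-\delta)\quad\text{for }\delta\le|y|\le\rho .$$

*(ii) For concentric discs $B_r\subset B_{2r}\subset U_{3\rho}$,*

$$\|\nabla^2\phi\|_{L^4(B_r)}\le Cr^{-1/2}(1+tr). \tag{10}$$

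*For $z,z'\in U_{2\rho}$,*

$$|\phi_y(z)-\phi_y(z')|+|w(z)-w(z')|\le C\omega(t|z-z'|). \tag{11}$$

*Proof.* (i) We first show that $\psi$ is eventually nontrivial in each of the finitely many components $O$ of $D\setminus\Gamma$. This is clear if $O\subset\Omega_*$, where $m<0$, or if $\partial O$ meets $\partial D$.

Otherwise $O$ is a hole. Suppose that $\psi=0$ in $O$ for all times. Then $m=0$ in $O$, and $\phi$ is subharmonic in the $\rho$-neighborhood of $O$. On the boundary of this neighborhood, $y=-\rho$ and $\phi(t)\le\psi(1)+\beta(t)<0$ for large $t$. Hence $O\subset\Omega(t)$ for large $t$, contradicting $m=0$.

The strong maximum principle, the monotonicity of $|\psi|$ and $\beta\to0$ now show that, for large $t$, both $\psi$ and $\phi$ have the sign of $y$ and modulus at least $c$ on $\{|y|\ge\rho\}$. This gives the zeros on the normal segments and the assertion about signs.

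For a large fixed $\Lambda$, the function $\exp(\Lambda|y|)-\exp(\Lambda\sigma)$ is subharmonic in $\{\sigma<|y|<\rho\}$. Compare a small multiple of it with $|\psi|$ for $\sigma=0$, and with $|\phi|$ for $\sigma=\delta$. This yields $|\psi|\ge c_0|y|$ in $U_\rho$ and the lower bound for $|\phi|$. On $\Gamma(t)$ we have $|\psi|=|H|\le\beta$, so $\delta\le\beta/c_0$.

(ii) In the plane, a symmetric matrix is determined by its trace and its action on one unit vector. Hence

$$|\nabla^2\phi|\le C(|\nabla w|+|\nabla\phi|+|m|)\quad\text{in }U_{3\rho},$$

and $\|\nabla^2\phi\|_{L^2(B_{2r})}\le C(1+tr)$. The interior $W^{2,4}$-estimate, applied after subtracting an affine function, gives (10). Morrey's inequality on discs of radius $1/t$, together with $|\nabla\phi|\le Ct$, gives (11) for $|z-z'|\le1/t$. For distances up to $\rho/2$ we chain such discs, and for larger distances the gradient bound suffices. ■

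**Lemma 2.4** *Let $z\in\Gamma$ and $t\ge t_0$. Then*

$$p_y(z)\ge-C\|\nabla p\|^{2/3}. \tag{12}$$

*If $\ell\le\rho$ and $e=0$ in $B_\ell(z)\cap\{|y|>\sigma\}$, then*

$$|p_y(z)|\le C\big(\ell^{-1}\|\nabla p\|+\sigma\big). \tag{13}$$

*Proof.* The support of $e$ lies in $U_\rho$. For $z'=(s',y')\in U_\rho$ we have

$$\nabla y(z)\cdot(z'-z)=y'+O(|z'-z|^2).$$

The normal derivative at $z$ of the Green function is therefore $y'/(2\pi|z'-z|^2)+O(1)$. Since $y'e(z')\ge0$, it follows that $p_y(z)\ge-C\|e\|_{L^1}$.

Testing $-\Delta p=e$ with $\vartheta(y)\max(-1,\min(1,y/\epsilon))$ gives $\|e\|_{L^1}\le C\epsilon+C\epsilon^{-1/2}\|\nabla p\|$. The choice $\epsilon=\|\nabla p\|^{2/3}$ proves (12).

For (13), use the identity

$$\nabla p(z)=\frac1{\pi\ell^2}\int_{B_\ell(z)}\nabla p+\frac1{2\pi}\int_{B_\ell(z)}(z'-z)\Big(\frac1{|z'-z|^2}-\frac1{\ell^2}\Big)e(z')\,dz' .$$

The normal component of the last term is bounded by the integral of $C(1+|y'|/|z'-z|^2)$ over $B_\ell(z)\cap\{|y'|\le\sigma\}$. This integral is at most $C\sigma$. ■

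## 3. A uniform bound on the slope

Put $\Sigma(t)=\max_\Gamma\phi_y(\cdot,t)$. A steep level set function moves its zero set slowly, so the rate of convergence depends on $\Sigma$.

**Lemma 3.1** *If $M\ge1$ and $\Sigma\le2M$ on $[t_0,T]$, then on this interval*

$$a+\beta+\delta\le\frac{CM}t,\qquad\|\nabla p\|\le\frac{CM}{t^2},\qquad E\le\frac{CM^2}{t^3},\qquad\|b\|_{L^2}^2\le\frac{CM^3}{t^3}, \tag{14}$$

*with $C$ independent of $M$ and $T$.*

*Proof.* Let $A=\max_{[t_0,T]}t(a+\beta)$ and $M'=M+\sqrt A$. By (11), $\phi_y(s,y)\le CM'$ for $|y|\le\sqrt{|b(s)|/t}$. Also $|b(s)|/M'\le\sqrt{|b(s)|/t}$.

If $b(s)<0$, it follows that $\phi(s,y)\le b(s)/2$ for $0\le y\le c|b(s)|/M'$. The symmetric statement holds if $b(s)>0$. Thus $\|b\|_{L^2}^2\le CM'E$. For $t\ge2t_0$, (7) and (5) give

$$(a+\beta)^3\le CM'E\le CM'A^2t^{-3}.$$

Hence $A^3\le C+C(M+\sqrt A)A^2$, which forces $A\le CM$. The other bounds follow from (5) and Lemma 2.3(i). ■

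**Proposition 3.1** *The function $\Sigma$ is bounded from above.*

*Proof.* Suppose not, and let $M$ be large. Let $t_2$ be the first time after $t_0$ at which $\Sigma=2M$, and let the maximum be attained at $z_0=(s_0,0)$. Choose $t_1\in(t_0,t_2)$ with $\phi_y(z_0,t_1)=M$. Then (14) holds up to time $t_2$, and

$$M=\int_{t_1}^{t_2}p_y(z_0,t)\,dt. \tag{15}$$

We shall bound this integral by $C\log M$. All constants below are independent of $M$.

Since $M\le Ct_1$, we have $t_1\to\infty$ as $M\to\infty$. By (13) with $\ell=\rho$ and $\sigma=\delta$, $p_y$ tends to zero uniformly on $\Gamma$ as $t\to\infty$. Therefore $M/t_1\to0$. For $t\in[t_1,t_2]$ put

$$r=\frac{c_1M}{t_1},\qquad \theta=\frac t{t_1},\qquad\lambda=\frac r\theta=\frac{c_1M}t,\qquad I=[s_0-2r,s_0+2r].$$

Here $c_1>0$ is fixed so that $C\omega(4c_1M)\le M/8$ for large $M$, with the constant $C$ of (11).

*Step 1: the zero set is a graph over $I$.* By (11), $\phi_y(s,0,t_1)\ge7M/8$ for $|s-s_0|\le4r$. By (12) and (14), these values decrease by at most $CM^{2/3}$ during $[t_1,t_2]$. Another application of (11) gives

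$$M/4\le\phi_y\le3M\quad\text{for }|s-s_0|\le4r,\ |y|\le2\lambda. \tag{16}$$

As $\beta\le CM/t$, each of these normal segments contains exactly one zero $y=h(s,t)$, and

$$|h|\le C/t\le\lambda/4. \tag{17}$$

To exclude other zeros over $s\in I$, consider the discs of radius $\lambda/4$ with centers $(s,\pm(1+j/4)\lambda)$, $j=0,1,\dots$. For $j=0$, (16) shows that

$$|\psi|\ge M\lambda/8-2\beta\ge cM^2/t$$

on the disc. By the mean value inequality on discs of radius $3\lambda/4$, the minimum of the superharmonic function $|\psi|$ drops by at most a factor 9 from one disc to the next. Since $\delta\le C\lambda$, a bounded number of steps gives $|\psi|\ge cM^2/t>\beta$ for $\lambda\le|y|\le\delta$. There are no zeros of $\phi$ in this range. Hence, in $I\times(-\rho,\rho)$, the set $\Omega(t)$ is exactly $\{y<h(s,t)\}$.

*Step 2: localization.* Let $Q=I\times[-2r,2r]$. Choose a smooth cutoff $0\le\eta\le1$, supported in the interior of $Q$, equal to one for $|s-s_0|,|y|\le r$, and with $|\nabla^j\eta|\le Cr^{-j}$ for $j=1,2$. Set

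$$W=\eta w,\qquad K(t)=\int_{\Gamma(t)\cap Q}\frac{W^2}{|\nabla\phi|}\,dS\le q(t).$$

On the graph, $dS/|\nabla\phi|=(1+\kappa h)\,ds/\phi_y$ is comparable to $ds/M$.

Use (6) with $Y=\eta X$. Since $Y$ is tangent to $\Gamma$, the divergence theorem gives

$$\int e\,Y\cdot\nabla v=\int_{\Gamma(t)\cap Q}\frac{Wv}{|\nabla\phi|}\,dS-\int\nabla p\cdot\nabla(v\operatorname{div}Y).$$

As $\|\nabla p\|/r\le Ct_1/t^2$, we obtain for $v\in H^1(Q)$

$$\Big|\int_Q\nabla\partial_tW\cdot\nabla v+\int_{\Gamma(t)\cap Q}\frac{Wv}{|\nabla\phi|}\,dS\Big|\le\frac{Ct_1}{t^2}\Big(\|\nabla v\|_{L^2(Q)}+\frac1r\|v\|_{L^2(Q)}\Big). \tag{18}$$

In the next two steps $t$ is fixed, and so are $\theta$, $\lambda$ and the strip $\Pi=I\times[-\lambda,\lambda]$.

*Step 3: the energy in the strip controls future dissipation.* Let $\zeta(y)$ be a cutoff which equals one for $|y|\le\lambda/2$, vanishes for $|y|\ge\lambda$, and satisfies $|\zeta'|\le C/\lambda$. For $\tau\in[t,t_2]$, set

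$$v(\tau)=W(\tau)-(1-\zeta)W(t)\in H_0^1(Q).$$

By (17), $v(\tau)=W(\tau)$ on $\Gamma(\tau)\cap Q$. Thus (18) and Poincaré's inequality yield

$$\tfrac12\tfrac d{d\tau}\|\nabla v\|^2+K(\tau)\le Ct_1\tau^{-2}\|\nabla v\| .$$

It follows that $\int_t^{t_2}K\,d\tau\le C\|\nabla(\zeta W(t))\|^2+C\theta^{-2}$. Integrating along normal segments from the graph, we find at time $t$

$$\lambda^{-2}\|W\|_{L^2(\Pi)}^2\le C\|\nabla W\|_{L^2(\Pi)}^2+C\lambda^{-1}MK(t).$$

Since $M/\lambda=t/c_1$, we conclude that

$$\int_t^{t_2}K\,d\tau\le C\big(\|\nabla W(t)\|_{L^2(\Pi)}^2+tK(t)+\theta^{-2}\big). \tag{19}$$

*Step 4: past dissipation controls the energy in the strip.* Let $F$ be a smooth vector field supported in $\Pi$, with $\|F\|=1$, and let

$$v(z)=\frac1{2\pi}\int\frac{(z-z')\cdot F(z')}{|z-z'|^2}\,dz'.$$

Then $\Delta v=\operatorname{div}F$ and $\|\nabla v\|_{L^2(\mathbf R^2)}\le1$. Young's inequality gives $\|v\|_{L^2(Q)}\le Cr$.

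Write $v=\int_{-\lambda}^\lambda v_\sigma\,d\sigma$, where $v_\sigma$ is the corresponding integral over the curve $\{y=\sigma\}$. Each $v_\sigma$ is the real part of a Cauchy integral. On a Lipschitz curve, the $L^2$-norm of the nontangential maximal function of a Cauchy integral is bounded by that of its density, with a constant depending only on the Lipschitz character of the curve. This is the standard maximal form of the theorem of Coifman, McIntosh and Meyer (1982), and is classical for smooth curves. Our parallel curves are uniformly smooth and have common normals. Minkowski's inequality therefore gives, for every $\tau\in[t_1,t]$,

$$\|v(\cdot,h(\cdot,\tau))\|_{L^2(I)}\le C\int_{-\lambda}^\lambda\|F(\cdot,\sigma)\|_{L^2(I)}\,d\sigma\le C\sqrt\lambda .$$

Insert $v$ in (18) at time $\tau$. The first integral equals $\int\nabla\partial_\tau W\cdot F$, and the second is bounded by $C\sqrt{K(\tau)\lambda/M}$. Taking the supremum over $F$ yields

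$$\|\nabla\partial_\tau W(\tau)\|_{L^2(\Pi)}\le C\sqrt{K(\tau)/t}+Ct_1\tau^{-2}. \tag{20}$$

We integrate this from $t'=t_1\theta^{1/8}$ to $t$, and need a bound at time $t'$. By the mean value theorem, $|w(t')|\le\beta(t')/r\le C$ at some point of $I\times\{0\}$. As $t'r=c_1M\theta^{1/8}$, (11) gives $|w(t')|\le CM\theta^{1/8}$ in $Q$. Combining this with (10), with $|\nabla\phi(t')|\le Ct'$, and with

$$|\nabla W|\le C(|\nabla^2\phi|+|\nabla\phi|+|w|/r),$$

we find $\|\nabla W(t')\|_{L^4(Q)}\le Cr^{-1/2}M\theta^{1/8}$. Since $|\Pi|\le Cr^2/\theta$, Hölder's inequality gives $\|\nabla W(t')\|_{L^2(\Pi)}\le CM\theta^{-1/8}$.

Now (20) and the Cauchy–Schwarz inequality with weight $\tau^{1/2}$ imply

$$\|\nabla W(t)\|_{L^2(\Pi)}^2\le CM^2\theta^{-1/4}+C\int_{t_1}^t(\tau/t)^{1/2}K(\tau)\,d\tau. \tag{21}$$

*Step 5: hole filling.* Let $0<\gamma\le1/8$. Insert (21) in (19), multiply by $\gamma\theta^\gamma/t$, and integrate over $[t_1,t_2]$. By Fubini's theorem,

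$$\int_{t_1}^{t_2}(\theta^\gamma-1)K\,dt\le C\gamma\int_{t_1}^{t_2}\theta^\gamma K\,dt+CM^2,$$

with $C$ independent of $\gamma$. Fix $\gamma$ with $C\gamma\le1/2$. Since $\int K\le\int q\le C$, we obtain

$$\int_{t_1}^{t_2}\theta^\gamma K\,dt\le CM^2. \tag{22}$$

*Step 6: growth of the slope at $z_0$.* Put $\ell=\lambda\theta^{\gamma/2}/4\le r/4$ and $I'=[s_0-2\ell,s_0+2\ell]$. By (13), (14) and Step 1,

$$|p_y(z_0,t)|\le C\theta^{-\gamma/2}t^{-1}+C\max_{I'}|h|. \tag{23}$$

Over $I'$ we have $\eta=1$ on the graph and $h_s=-(1+\kappa h)w/\phi_y$. Hence $\int_{I'}h_s^2\,ds\le CK/M$, and

$$\operatorname{osc}_{I'}h\le C\sqrt{\ell K/M}\le C\theta^{\gamma/4}\sqrt{K/t}.$$

If $h$ has no zero in $I'$, then $e$ has one sign in $I'\times[-2\ell,2\ell]$. Test $-\Delta p=e$ with a nonnegative cutoff supported in this box and equal to one on the concentric box of half the size. As $|h|\le\ell$, this gives $\ell\min_{I'}|h|\le C\|\nabla p\|$. The same inequality is trivial if $h$ has a zero. Together with (17) and (23), this shows

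$$|p_y(z_0,t)|\le C\min\Big\{\frac1t,\ \frac{\theta^{-\gamma/2}}t+\theta^{\gamma/4}\sqrt{\frac Kt}\Big\}.$$

Use the first bound for $\theta\le\Theta:=M^{4/\gamma}$ and the second for $\theta>\Theta$. By (15), (22) and the Cauchy–Schwarz inequality,

$$M\le C\log\Theta+C+CM\Theta^{-\gamma/4}\le C\log M .$$

This is false for large $M$. ■

## 4. Identification of the topology

By Proposition 3.1, the estimates (14) hold for all $t\ge t_0$ with a fixed $M$. By (11), $\phi_y\le C$ for $|y|\le\delta$. Together with Lemma 2.3(i), this gives

$$c_0\delta\le\beta\le C\delta. \tag{24}$$

The zero set thus lies in a layer of width $O(1/t)$, and (11) controls $\phi_y$ on precisely this scale. It remains to improve the width to $o(1/t)$.

**Lemma 4.1** *There exists $\epsilon_0\in(0,\frac12)$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $t\ge t_0$. If $(s,y)\in\Gamma(t)$ and $y\ge\delta-\epsilon/t$, then*

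$$\phi_y\ge c_0/4\quad\text{on }\{s\}\times[\delta-\epsilon/t,\delta+\epsilon/t].$$

*The analogous statement holds near $y=-\delta$.*

*Proof.* By Lemma 2.3(i), $\phi(s,\delta+\epsilon/t)\ge c_0\epsilon/t$. The segment has length $2\epsilon/t$ and contains a zero. Hence $\phi_y\ge c_0/2$ at one of its points. Apply (11), with $\epsilon_0$ so small that $C\omega(2\epsilon_0)\le c_0/4$. ■

**Lemma 4.2** *We have $t\beta(t)\to0$ and $t\delta(t)\to0$ as $t\to\infty$.*

*Proof.* Fix $\epsilon\in(0,\epsilon_0]$ and consider a time with $t\delta\ge2\epsilon$. We treat the case in which there is a zero with $y=\delta$. The other case is symmetric.

Let $O\subset\Gamma$ be the set of those $s$ over which there is a zero with $y>\delta-\epsilon/t$. By Lemma 4.1 this zero is unique, and we write its height as $\delta-\epsilon/t+g(s)$. By the implicit function theorem, $O$ is open and $g\in C^1(O)$. Since $\Gamma(t)$ is closed, $g$ tends to zero at $\partial O$. Extend $g$ by zero. The bound $\phi_y\ge c_0/4$ gives

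$$\int_\Gamma g_s^2\,ds\le Cq,\qquad\int_\Gamma g^2\,ds\le CE\le Ct^{-3}.$$

Since $\max g=\epsilon/t$, the inequality $\|g\|_\infty^2\le C\|g\|_{L^2}\|g\|_{H^1}$ implies

$$\epsilon^4t^{-4}\le Ct^{-3}(t^{-3}+q).$$

Thus $q\ge c\epsilon^4/t$ if $t$ is large. As $q$ is integrable, the set $\{t\ge t_0:t\delta(t)\ge2\epsilon\}$ has finite measure with respect to $dt/t$.

Consequently, for every sufficiently large $t$ there is $t'\in[t,(1+\epsilon)t]$ with $t'\delta(t')<2\epsilon$. By (24), $\beta(t')\le C\epsilon/t$. By (14) and Lemma 2.2, the difference $f=b(t)-b(t')$ satisfies

$$\|f\|_{L^2}\le Ct^{-3/2},\qquad\|f\|_{H^{1/2}}\le C\int_t^{t'}\|\nabla p\|\,d\tau\le\frac{C\epsilon}t,\qquad\|f\|_{H^{3/2}}\le C.$$

On each component of $\Gamma$, split the Fourier series of $f$ at the frequencies $\epsilon t$ and $t/\epsilon$. Use these three bounds for the three respective parts. For large $t$ the result is

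$$t\|f\|_\infty\le C\big(\sqrt\epsilon+\epsilon\sqrt{\log(1/\epsilon)}+\epsilon\big).$$

Hence $\limsup t\beta(t)\le C\sqrt\epsilon$. Let $\epsilon\to0$ and use (24). ■

**Theorem 4.1** *Let $D\subset\mathbf R^2$ be a bounded Lipschitz domain, and let $\Omega_*$ be a nonempty open set of class $C^\infty$ with $\overline{\Omega_*}\subset D$. Let $\phi$ solve (1) with $u_d=u(\Omega_*)$. Then there exist $T_*<\infty$ and $c,C>0$ such that the following hold for every $t\ge T_*$.*

*(i) The zero set of $\phi(t)$ is a normal graph $\{y=h(s,t)\}$ over all of $\partial\Omega_*$, with $h(\cdot,t)\in C^1$. On this graph, $\phi_y\ge c$.*

*(ii) The set $\Omega(t)$ is the image of $\Omega_*$ under a $C^1$-diffeomorphism of $D$ which is isotopic to the identity.*

*(iii) $J(\Omega(t))\le Ct^{-4}$.*

*Moreover, $t\|h(\cdot,t)\|_\infty+\|h_s(\cdot,t)\|_\infty\to0$ as $t\to\infty$, and the diffeomorphisms in (ii) tend to the identity in $C^1$.*

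*Proof.* By Lemma 4.2, $2t\delta\le\epsilon_0$ for all large $t$. Then every zero satisfies $y\ge\delta-\epsilon_0/t$. By Lemmas 2.3(i) and 4.1, each normal segment contains exactly one zero, and $\phi_y\ge c_0/4$ there. This proves (i), with $\|h\|_\infty=\delta=o(1/t)$.

Fix $\epsilon>0$. Every arc of $\Gamma$ of length $\epsilon/t$ contains a point where $|w|=|b_s|\le2t\beta/\epsilon$. By (11),

$$\max_{\Gamma(t)}|w|\le2t\beta/\epsilon+C\omega(\epsilon+t\delta).$$

Let $t\to\infty$ and then $\epsilon\to0$. Since $h_s=-(1+\kappa h)w/\phi_y$, we obtain $\|h_s\|_\infty\to0$.

The map $(s,y)\mapsto(s,y+\vartheta(y)h(s,t))$, extended by the identity, therefore tends to the identity in $C^1$. For large $t$ it is a diffeomorphism which takes $\Omega_*$ to $\Omega(t)$. Replacing $h$ by $\sigma h$, $0\le\sigma\le1$, gives the isotopy.

Finally, $J(\Omega(t))=\frac12\|\nabla p\|^2$, so (14) gives (iii) for almost every $t$. By (i), $J(\Omega(t))$ is continuous for $t\ge T_*$, and the bound holds for every such $t$. ■

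**Remark 4.1** *Any positive constant may replace the initial value 1, after a rescaling of time. We obtain no explicit bound on $T_*$ and do not claim that the rates are optimal. The dimension is used essentially in (10) and (11), and the corresponding question in $\mathbf R^3$ is not settled here.*

## 5. Explicit steps, noise and initialization

Up to normalization, the full segmentation functional of Hintermüller (2005) is

$$\frac\alpha2\|u(\Omega)-Gf\|^2+\frac12\|\nabla(u(\Omega)-Gf)\|^2+\mu|\Omega|,$$

where $f$ is the image and $\alpha,\mu\ge0$. We consider its topological gradient method with prescribed steps in place of a line search.

**Algorithm 5.1**

*(i) Set $\phi_0=1$, $\tau_0=0$ and $k=0$. Choose steps $\Delta t_k>0$ with $\sum_k\Delta t_k=\infty$.*

*(ii) Set $\Omega_k=\{\phi_k<0\}$ and compute $p_k=(\mathrm{Id}+\alpha G)G(\chi_{\Omega_k}-f)$.*

*(iii) Set $\phi_{k+1}=\phi_k+\Delta t_k(p_k+\mu)$ and $\tau_{k+1}=\tau_k+\Delta t_k$. Increase $k$ by one and return to (ii).*

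**Corollary 5.1** *In the setting of Theorem 4.1, let $T>T_*$, $B\ge1$ and $\epsilon>0$. There exists $\sigma>0$ with the following property. If $\|f\|_\infty\le B$ and*

$$\alpha+\mu+\sup_k\Delta t_k+\|f-\chi_*\|_{H^{-1}(D)}\le\sigma,$$

*then every $\Omega_k$ with $\tau_k\in[T_*,T]$ is isotopic to $\Omega_*$. Its boundary is a normal graph within $C^1$-distance $\epsilon$ of $h(\cdot,\tau_k)$.*

*Proof.* Take any sequence of admissible data with $\sigma\to0$. The functions $p_k$ are uniformly bounded in $H_0^1(D)$, in $W^{2,4}_{\rm loc}(D)$, and in a Hölder space on $\overline D$. Along a subsequence, the piecewise linear interpolants of the $\phi_k$ therefore converge uniformly on $\overline D\times[0,T]$. Their spatial gradients converge uniformly on compact subsets of $D\times[0,T]$.

We may also assume that the piecewise constant interpolants of $\chi_{\Omega_k}$ have a weak-star limit $\chi$. It equals one where the limit function is negative, and zero where it is positive. Thus the limit function solves (2), and by uniqueness it is $\phi$. The transversality in Theorem 4.1(i) holds on the compact interval $[T_*,T]$, so the implicit function theorem gives the assertion. ■

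The image $f$ in this corollary may contain arbitrarily many small specks and holes of full contrast. None of them appears in the indicated iterates.

Finally we show that some restriction on the initial function is necessary.

**Example 5.1** *Let $D=B_4(0)$ and $\Omega_*=B_1(0)$. Replace the initial value in (1) by the signed distance function $\phi_0$ of*

$$\{|x|<1/2\}\cup\{2<|x|<3\}.$$

*Then, for almost every $t>0$, we have $J(\Omega(t))\le Ct^{-2}$, but $\Omega(t)$ is not homeomorphic to a disc.*

*Proof.* We have $\phi_0\in1+H_0^1(D)$, and the solution of (2) is radial by uniqueness. In $B_1$, $\phi_0=|x|-1/2$ and $\phi-\phi_0$ is subharmonic. Hence the radial derivative of $\phi$ is at least one there, and the zero set in $B_1$ is null. Outside $B_1$ we have $m=\Delta\phi_0$, and thus $e=\partial_tm=0$, almost everywhere on $\{\phi=0\}$. As in Lemma 2.1, it follows that $\chi=\chi_{\Omega(t)}$. The bound on $J$ follows from (3).

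Let $b(t)$ be the value of $\phi$ on the unit circle. While $b>0$, the area of $B_1\setminus\Omega(t)$ is at most $2\pi b$. Therefore

$$b'=\frac1{2\pi}\int_D\log\frac4{\max(1,|x|)}\;e\,dx\ge-Cb,$$

so $b>0$ for all times.

Put $\nu(t)=\min_{1\le|x|\le4}\phi(x,t)$. Whenever $\nu(t)\ge0$, we have $e\le0$ and $e\not\equiv0$, hence $p<0$ in $D$. Since $\nu(0)<0$, the function $\nu$ can never become positive.

At almost every $t$, $\phi$ is differentiable with values in $C(\overline D)$ and has derivative $p$. If $\nu(t)=0$ at such a time, then $p<0$ on the compact zero set, so $\nu>0$ shortly before $t$. This is impossible, and hence $\nu(t)<0$ for almost every $t$.

For these $t$, the set $\Omega(t)$ contains a circle of radius greater than one about the origin and misses the unit circle. It is therefore not simply connected. ■

## References

AMSTUTZ, S. (2011) Analysis of a level set method for topology optimization. *Optim. Methods Softw.*, **26**, 555–573.

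AMSTUTZ, S. and ANDRÄ, H. (2006) A new algorithm for topology optimization using a level-set method. *J. Comput. Phys.*, **216**, 573–588.

BREZIS, H. (1973) *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam.

BURGER, M., HACKL, B. and RING, W. (2004) Incorporating topological derivatives into level set methods. *J. Comput. Phys.*, **194**, 344–362.

COIFMAN, R.R., McINTOSH, A. and MEYER, Y. (1982) L'intégrale de Cauchy définit un opérateur borné sur $L^2$ pour les courbes lipschitziennes. *Ann. of Math.*, **116**, 361–387.

DECKELNICK, K., HERBERT, P.J. and HINZE, M. (2026) Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space. arXiv:2603.02812.

HINTERMÜLLER, M. (2005) Fast level set based algorithms using shape and topological sensitivity information. *Control and Cybernetics*, **34** (1), 305–324.

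KATO, T. (1972) Schrödinger operators with singular potentials. *Israel J. Math.*, **13**, 135–148.

MANNS, P., HAHN, M., KIRCHES, C., LEYFFER, S. and SAGER, S. (2023) On convergence of binary trust-region steepest descent. *J. Nonsmooth Anal. Optim.*, **4**.

OTTO, F., SCHUBERT, R. and WESTDICKENBERG, M.G. (2023) Convergence to the planar interface for a nonlocal free-boundary evolution. arXiv:2309.14215.

SCHULZ, V.H. (2026) A Riemannian view on topology optimization. arXiv:2612.29106.

WACHSMUTH, D. (2022) A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost. arXiv:2211.12246.

WIDMAN, K.-O. (1971) Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, **5**, 299–308.
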